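# Which error can you minimize? A dichotomy for optimal sampling of graph paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a normal mean vector from sums along the source–drain paths of a directed acyclic graph. Choosing the sampling distribution is a convex problem with exponentially many variables. When the randomness is on the edges, we classify this problem for all of Kiefer's criteria. The determinant criterion is solved exactly by a length-biased product distribution, which can be computed in polynomial time. Every other criterion is NP-hard to approximate within any constant. When the randomness is in the nodes, the minimal mean squared error is hard to approximate even on identifiable graphs: within any polylogarithmic factor unless P = NP, and within an almost polynomial factor under the Exponential Time Hypothesis. We also determine the order of the worst-case loss of product designs, answering a question of Hallak and Mannor.

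## 1. Introduction

A probe sent through a network reports only the total delay along its route. To estimate the individual delays, one must decide how often to use each of exponentially many routes. Hallak and Mannor [10] posed this problem for the mean squared error. We state it for the standard family of error criteria.

**Problem 1.** Let $G$ be a directed acyclic graph (DAG) with source $s$ and drain $t$, in which every node and edge lies on an $s$–$t$ path. There are $N$ variables. They are attached either to the edges (*edge model*) or to the inner nodes (*node model*, with no edge $s\to t$). In each probe the variables are drawn independently from normal distributions with unknown means and unit variances, and their sum along one path is observed.

Identify each $s$–$t$ path with its incidence vector $x\in\{0,1\}^N$. Let $X$ be the set of paths and $|x|=x^\top x$. A *design* is a distribution $p$ on $X$, and its information matrix is
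$$M(p)=\sum_{x\in X}\frac{p(x)}{|x|}\,xx^\top .$$
Let $\lambda_1,\dots,\lambda_d$ be its eigenvalues on $\operatorname{span}X$. For a fixed $r\in[0,\infty]$, minimize
$$\Phi_r(p)=\Big(\frac1d\sum_i\lambda_i^{-r}\Big)^{1/r},\qquad \Phi_0(p)=\Big(\prod_i\lambda_i\Big)^{-1/d},\qquad \Phi_\infty(p)=\frac1{\min_i\lambda_i}.$$

These are Kiefer's criteria [18]. The values $r=0,1,\infty$ give D-, A- and E-optimality. Inverses and determinants of information matrices are always taken on $\operatorname{span}X$. The graph is *identifiable* if $d=N$. The main problem of [10] is the identifiable node model with $r=1$.

**Example 2.** Take $L$ pairs of parallel edges in series. Tossing an independent fair coin at each pair is D-optimal. Suppose, however, that only the difference between the top route and the bottom route matters. Independent coins estimate it with variance $4L^2$ per probe. A single coin that chooses between the two whole routes gives $4L$.

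Thus coordinating distant choices can pay. We show that it never improves the determinant in the edge model, and that for every other criterion it is hard to decide whether it helps.

- **Edge model.** For $r=0$, a product design is exactly optimal on every DAG and can be computed in polynomial time (Theorem 14). For each $r\in(0,\infty]$, every constant-factor approximation is NP-hard (Theorem 15).
- **Identifiable node model.** For $r\in[1,\infty]$, every polylogarithmic approximation is NP-hard (Theorem 10). For $r=0$, a product design is within an absolute constant of optimal (Theorem 13).
- **The product gap.** If $L$ is the number of edges on a longest path, the worst-case loss of the best product design for the mean squared error is $\Theta(L)$ (Corollary 11).

Under the Exponential Time Hypothesis (ETH), both hardness factors grow to $N^{c/\log\log N}$. Hardness always refers to approximating the optimal value. It therefore also excludes finding a nearly optimal design in any form from which $M$ can be computed.

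Section 2 reviews earlier work and Section 3 defines product designs. Section 4 contains the construction behind the hardness results. Sections 5 and 6 treat the node and edge models. Section 7 draws consequences for bandits, and Section 8 concludes.

## 2. Previous work

When the experiments are listed explicitly, optimizing a design is a tractable convex problem [18]. He et al. [11] apply the A- and D-criteria to probe allocation in network tomography. Known inapproximability results, such as those of Nikolov, Singh and Tantipongpipat [15] and of Bansal and Xu [2], concern the selection of a discrete set of experiments. In our setting the convex problem itself is hard. Pillai et al. [17] study D-optimal design over implicitly given sets. They approximate the first-order model on the cube and prove hardness of a pricing subproblem for second-order models.

Hallak and Mannor [10] restrict the search to products of exit distributions, which they optimize one node at a time. They report good simulations and ask for a bound on the distance to the optimum. Attia [1] uses Markov policies to search for a single informative trajectory. Product designs are known to be D-optimal in certain factorial models (Schwabe [20]). Theorem 14 is a result of that kind for arbitrary DAGs. Its formula for $M^{-1}$ is a form of the classical duality between covariance and the Hessian of entropy [21]. A related estimator, with edge and node terms, is used by Maiti et al. [13].

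In the bandit literature, the Kiefer–Wolfowitz design [12] over paths and similar families has been treated as intractable and replaced by approximations (Du, Kuroki and Chen [6]). The algorithms that rely on it or on John's ellipsoid [3] are listed as inefficient in [13].

Our reductions start from Label Cover [5, 16, 19]. We need a family of solutions that covers the instance evenly. This idea comes from Feige and Kilian [8], and its realization by permuting the colors of a 3-coloring comes from Feige, Halldórsson, Kortsarz and Srinivasan [7].

## 3. Product designs

For a design $p$, put $q(x)=p(x)/|x|$, so that $M(p)=\sum_x q(x)xx^\top$. The *flow* of $p$ is $f_e=\sum_{x\ni e}q(x)$, and $f_v$ denotes the flow through a node $v$. Sums and products over $v$ run over inner nodes.

Write $|x|=\sum_{e\in x}\sigma_e$. Here $\sigma_e=1$, except that in the node model $\sigma_e=0$ for edges entering $t$. The flow of a design then lies in the polytope
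$$\mathcal P=\Big\{f\ge0:\ f\text{ is conserved at inner nodes},\ \sum_e\sigma_ef_e=1\Big\}.$$

**Definition 3.** For a nonnegative flow $f$ and an edge $e$ leaving $u$, let $\alpha_e=f_e/f_u$. Set
$$q_f(x)=f_s\prod_{e\in x}\alpha_e=\frac{\prod_{e\in x}f_e}{\prod_{v\in x}f_v},$$
with $q_f(x)=0$ if $x$ uses an edge of zero flow. For $f\in\mathcal P$, the *product design* is $p_f(x)=|x|\,q_f(x)$.

The design $p_f$ has flow $f$. To sample it, pick an edge $e$ with probability $\sigma_ef_e$. Then extend it forward to $t$ and backward to $s$, choosing edges in proportion to $f$. This is the product distribution of [10], biased by length. The two agree when all paths have the same length.

**Proposition 4.** *In either model, if $p$ has flow $f$ and every path has at most $L$ edges, then $M(p)\preceq L\,M(p_f)$.*

*Proof.* Delete the edges of zero flow. Fix $\theta\in\mathbb R^N$ and write $\theta^\top x=\sum_{e\in x}\phi_e$. For an inner node $u$, let $V(u)$ be the expected sum of $\phi$ from $u$ to $t$ under the exit probabilities $\alpha$. Put $V(s)=V(t)=0$, and $\psi_e=\phi_e+V(v)-V(u)$ for $e=(u,v)$.

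Then $\theta^\top x=\sum_{e\in x}\psi_e$. Under the Markov chain, every term after the first has conditional mean zero. Hence
$$\theta^\top M(p_f)\theta=\sum_ef_e\psi_e^2. \tag{3.1}$$
By Cauchy–Schwarz, $\theta^\top M(p)\theta\le L\sum_ef_e\psi_e^2$. ∎

## 4. Colored paths

**Definition 5.** A *colored DAG* $H$ has no isolated vertices. Its arcs are divided into $k$ colors, and each color is divided into $m$ nonempty *slots*. It is *thin* if every slot is a single arc. Let $\ell$ be the maximal number of arcs on a directed path. For a directed path $P$ with arbitrary endpoints, let $n_j(P)$ count its arcs of color $j$, and define
$$\rho(H)=\max_{P\neq\emptyset}\frac1{|P|}\sum_jn_j(P)^2 .$$
We call $H$ *$g$-coherent* if there is a random path $P$ with $\ell$ arcs such that $n_j(P)\in\{0,g\}$ always holds for every $j$, and every slot contains $\ell/(km)$ arcs of $P$ in expectation.

Coherence implies $\rho(H)\ge g$. We first show that coherence is hard to distinguish from $\rho(H)\ll g$. We then turn $H$ into a network.

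### 4.1. From Label Cover to colored paths

A Label Cover instance is a bipartite multigraph with no isolated vertices. It has a label set $\Sigma_u$ at each left vertex, a common right label set $\Sigma'$, and a map $\pi_e:\Sigma_u\to\Sigma'$ on each edge $e=(u,v)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges that one labeling satisfies.

Call an instance *balanced* if all $\Sigma_u$ have the same size and some distribution on fully satisfying labelings is uniform on each $\Sigma_u$. We use two known facts.

**(LC1)** For every $c>0$, it is NP-hard to distinguish value $1$ from value at most $(\log n)^{-c}$, on instances of size $n$ with at most $n$ labels [5, Corollary 1.4]. The maps in [5] may be partial. Deleting the left labels on which an incident map is undefined preserves both cases, and an empty label set certifies the second.

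**(LC2)** For every $J$, 3SAT on $n$ variables reduces in time $n^{O(J)}$ to an instance with $|\Sigma_u|=6^J$. The instance is balanced if the formula is satisfiable, and has value $2^{-\Omega(J)}$ otherwise.

We recall why (LC2) holds. By [16], there is $\varepsilon>0$ for which it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves an $\varepsilon$ fraction of the edges monochromatic. Put the edges on the left, labeled by ordered pairs of distinct colors, and put the vertices on the right. In the second case the value is at most $1-\varepsilon/2$, and $J$-fold parallel repetition lowers it to $2^{-\Omega(J)}$ [19]. In the first case, permuting the three colors independently in each repetition gives balance.

**Lemma 6.** *Given a Label Cover instance and an integer $\gamma\ge1$, one can construct a colored DAG $H$ and an integer $g$, in time polynomial in the instance and $\gamma$, such that:*

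1. *if the value is $1$, then $H$ is $g$-coherent;*
2. *if the value is at most $1/\gamma$, then $\rho(H)\le9g/\gamma$.*

*If all $\Sigma_u$ have the same size, one can instead make $H$ thin, with (1) holding for balanced instances.*

*Proof.* We first equalize the right degrees. Let $D$ be their maximum. Replace a right vertex of degree $D_v$ by $D_v$ copies, and give the $i$-th copy the edges numbered $i,\dots,i+D-1$ modulo $D_v$. An edge occurs at most $2D/D_v$ times at each copy, so the value at most doubles. Satisfiability and balance are preserved. Let $E$ be the new edge set.

Choose a prime $Q\ge\max(\gamma,|\Sigma'|)$ of polynomial size, and regard $\Sigma'$ as a subset of $\mathbb F_Q$. The colors are the triples $(v,\xi,\zeta)$, where $v$ is a right vertex and $\xi,\zeta\in\mathbb F_Q$. For $e=(u,v)$, $a\in\Sigma_u$ and $b\in\mathbb F_Q$, form a chain of $Q$ arcs with colors
$$(v,\ \xi,\ \pi_e(a)\xi+b),\qquad \xi\in\mathbb F_Q.$$
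Compose these chains in parallel over $b$, then in series over the edges $e$ at $u$, then in parallel over $a$, and then in series over $u$. Call the result a *round*. A full path through a round has $\ell_0=Q|E|$ arcs, and it chooses labels $a_u$ and shifts $b_e$.

Let $H$ consist of $\gamma$ rounds in series, and put $g=\gamma D$. The slots of color $(v,\xi,\zeta)$ are indexed by a round and an edge $e=(u,v)$. Each contains one arc for every $a\in\Sigma_u$.

For (1), fix a satisfying labeling and choose a uniform shift $b_v$ for each right vertex. Use $b_v$ on all edges at $v$, in all rounds. Every color then occurs $0$ or $g$ times, and every slot is visited with probability $1/Q$. For a balanced instance, choose the labeling at random as well. Every arc is then used with probability $1/(Q|\Sigma_u|)$, so we may declare each arc to be a slot.

For (2), consider a full path through one round. Two distinct affine functions agree at no more than one point. At most $D\cdot2|E|/\gamma$ ordered pairs of edges share both their right vertex and their projected label. Hence
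$$\sum_jn_j^2\le Q\cdot\frac{2D|E|}\gamma+D|E|\le\frac{3D\ell_0}\gamma .$$
The same bound holds for any part of a round. A path that meets $i\ge3$ rounds has at least $i\ell_0/3$ arcs. By the triangle inequality it has $\sum_jn_j^2\le3i^2D\ell_0/\gamma$, so its ratio is at most $9iD/\gamma\le9D$. A path that meets at most two rounds has all $n_j\le2D$, so its ratio is at most $2D$. ∎

### 4.2. From colored paths to a network

Fix an integer $w\ge1$. Besides $s$ and $t$, the network has the following parts.

- **Hubs.** Each vertex $h$ of $H$ is a node, with edges $s\to h\to t$.
- **Blocks.** Each arc $\nu=(h,h')$ has its own nodes $a_0,\dots,a_w,b_1,\dots,b_w$, with edges $h\to a_i$ and $b_i\to h'$. For $1\le i\le w$ there is a *positive rung* $a_i\to b_i$ and a *negative rung* $a_{i-1}\to b_i$.
- **Junctions.** Each color $j$ has nodes $z_{j,0},\dots,z_{j,m}$, each with an edge to $t$. A block in slot $c$ of color $j$ has two *links*, $a_0\to z_{j,c-1}$ and $a_w\to z_{j,c}$.

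We complete the network in one of two ways.

- **Node model.** For each $j$, add the edge $s\to z_{j,0}$. Also add $K$ *leaves* $u$, with edges $s\to u\to z_{j,m}$. Put $R=1$ and $\kappa=4Km^2w^2$.
- **Edge model** (for thin $H$). Identify $z_{j,0}$ with $z_{j,m}$. Replace every edge other than the rungs and links by a directed path of $R$ edges, called a *wire*. Put $\kappa=Rmw$.

Both networks are acyclic. For $x\in X$, the blocks in which $x$ uses a rung form a possibly empty path $P_x$ of $H$, and $|x|\ge R|P_x|$.

We write $\|M^{-1}\|_r=d^{1/r}\Phi_r$. Since $d$ is easy to compute, approximating this quantity is the same as approximating $\Phi_r$.

**Lemma 7.** *In both networks, every design satisfies, for every $r\in(0,\infty]$,*
$$\|M^{-1}\|_r\ge k^{1/r}\,\frac{k\kappa}{\rho(H)}.$$

*Proof.* We construct vectors $\theta_1,\dots,\theta_k$ with two properties:

- $\theta_j^\top x$ is the sum of the signs of the rungs of color $j$ on $x$;
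- the projections of the $\theta_j$ to $\operatorname{span}X$ have Gram matrix at least $(\kappa/R)I$.

In the node model, on a block in slot $c$ of color $j$, set
$$\theta_j(a_i)=2w(c-1)+2i,\qquad \theta_j(b_i)=1-\theta_j(a_i).$$
Set $\theta_j(z_{j,c})=-2wc$. Give the leaves of color $j$ the value $2wm$, and all other nodes the value $0$. The values at the ends of a rung add up to its sign. The values at the ends of a link add up to zero, as do those of a leaf and its junction. Also $\theta_j(z_{j,0})=0$. This gives the first property. The supports are disjoint, and the leaves give $\|\theta_j\|^2\ge\kappa$. The network is identifiable, as checked in Lemma 9 below, so the second property follows.

In the edge model, the rungs and links of color $j$ form an undirected cycle of length $(2w+2)m$, whose edges alternate in direction. Let $\chi_j$ be the $\pm1$ circulation on this cycle that agrees with the signs of the rungs. It lies in $\operatorname{span}X$, which is the space of all signed flows. Let $\theta_j$ be the restriction of $\chi_j$ to the rungs. The first property is immediate. The projection of $\sum_j\beta_j\theta_j$ to the span of the $\chi_j$ has squared norm
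$$\frac{(2wm)^2}{(2w+2)m}\sum_j\beta_j^2\ge mw\sum_j\beta_j^2,$$
which gives the second.

In both cases $|\theta_j^\top x|\le n_j(P_x)$, so $\sum_j\theta_j^\top M\theta_j\le\rho(H)/R$. The compression of $M$ to the span of the projected $\theta_j$ therefore has trace at most $\rho(H)/\kappa$. The $k$ smallest eigenvalues of $M$ have at most this sum. Convexity of $\lambda\mapsto\lambda^{-r}$ finishes the proof, and $r=\infty$ follows as a limit. ∎

For the upper bounds, put $F(p)=\sum_xp(x)xx^\top$. When $F(p)$ is invertible on $\operatorname{span}X$, Cauchy–Schwarz gives
$$y=\sum_xc_xx\quad\Longrightarrow\quad y^\top F(p)^{-1}y\le\sum_x\frac{c_x^2}{p(x)}. \tag{4.1}$$

For a rung $e=(a,b)$ in the block of $(h,h')$, let $x_e$ be the *rung path* $s\to h\to a\to b\to h'\to t$. For a link $e=(a,z)$, let $x_e$ be the *link path* $s\to h\to a\to z\to t$. Call a path *auxiliary* if it has no rung and no leaf.

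The notation $O^*(\cdot)$ hides factors that are polynomial in the size of $H$ and independent of $w,K,R$. There are $O^*(w)$ rung paths and $O^*(1)$ auxiliary paths.

Suppose that $H$ is $g$-coherent, with random path $P$. The numbers $\beta_\nu=(km/\ell)\Pr[\nu\in P]$ add up to $1$ in every slot. Define
$$\Delta_\nu=\sum_{e\text{ rung of }\nu}\operatorname{sign}(e)\,x_e,\qquad T_j=\sum_{\nu\text{ of color }j}\beta_\nu\Delta_\nu .$$

**Lemma 8.** *If $H$ is $g$-coherent, then in both networks there is a design $p_1$ with*
$$F(p_1)\succeq\frac{g\ell}{4km^2w^2}\sum_jT_jT_j^\top .$$

*Proof.* Draw $P$ and independent uniform signs $\varepsilon_1,\dots,\varepsilon_k$. Go from $s$ to the first hub of $P$. Cross each block of $P$ by a uniformly random rung of sign $\varepsilon_j$, where $j$ is the color of the block. Then exit to $t$.

Let $S_j$ be the sum of $\Delta_\nu$ over the arcs of $P$ of color $j$. Then
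$$\mathbb E[x\mid P,\varepsilon]=\mathbb E[x\mid P]+\frac1{2w}\sum_j\varepsilon_jS_j .$$
It follows that $F(p_1)\succeq(2w)^{-2}\sum_j\mathbb E[S_jS_j^\top]$.

We have $\mathbb ES_j=\frac{\ell}{km}T_j$. Moreover, $S_j$ vanishes outside the event $n_j(P)=g$, which has probability $\ell/(kg)$. By Cauchy–Schwarz,
$$\mathbb E[S_jS_j^\top]\succeq\frac{kg}\ell\Big(\frac\ell{km}\Big)^2T_jT_j^\top. \qquad\blacksquare$$

## 5. Graph paths with randomness in the nodes

The estimates of all $K$ leaves of color $j$ share the error made in estimating $T_j^\top\mu$, where $\mu$ is the mean vector. For $w\ll K\ll w^2$, these shared errors dominate the mean squared error.

**Lemma 9.** *The node network is identifiable. Let $w=\tau^2$ and $K=\tau^3$, where $\tau$ is a sufficiently large fixed polynomial in the size of $H$. If $H$ is $g$-coherent, then some design satisfies*
$$\|M^{-1}\|_r\le33\,k^{1/r}\,\frac{k\kappa}g\qquad\text{for all }r\in[1,\infty].$$

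*Proof.* Let $p$ be the equal mixture of $p_1$ and the three uniform distributions on rung paths, auxiliary paths and paths through leaves. All paths have $|x|\le4\ell$, so $M(p)\succeq A:=F(p)/(4\ell)$.

Write $\mathbf e_v$ for the unit vector of a node $v$. If $v$ is a hub or $v=z_{j,0}$, then $\mathbf e_v$ is an auxiliary path. Subtracting the hubs from a rung or link path leaves the sum of the unit vectors at the two ends of that rung or link.

Every other non-leaf node $v$ is joined to some $z_{j,0}$ by a simple undirected path of $O^*(w)$ rungs and links. The alternating sum along this path expresses $\mathbf e_v$ through distinct rung paths with coefficients $\pm1$, and auxiliary paths with coefficients $O^*(w)$. For a leaf $u$ with path $x_u$, we have $\mathbf e_u=x_u-\mathbf e_{z_{j,m}}$. These identities hold for every $H$ and prove identifiability. By (4.1), they also give
$$\mathbf e_v^\top A^{-1}\mathbf e_v=O^*(w^2)$$
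for each of the $O^*(w)$ non-leaf nodes.

For a block in slot $c$ of color $j$, we have $\Delta_\nu=\mathbf e_{a_w}-\mathbf e_{a_0}$. This equals $\mathbf e_{z_{j,c-1}}-\mathbf e_{z_{j,c}}$ plus the difference of the block's two link paths. Summing with the weights $\beta_\nu$, the junction terms telescope. Thus, for a leaf $u$ of color $j$,
$$\mathbf e_u=T_j+y_u,$$
where $y_u$ is $x_u$ plus a combination of auxiliary paths with coefficients in $[-1,1]$. By (4.1), $y_u^\top A^{-1}y_u=O^*(K)$.

Now
$$I=\sum_v\mathbf e_v\mathbf e_v^\top\preceq2K\sum_jT_jT_j^\top+\Big(\sum_{v\text{ non-leaf}}\mathbf e_v\mathbf e_v^\top+2\sum_{u\text{ leaf}}y_uy_u^\top\Big).$$
Multiplying by $A^{-1/2}$ on both sides gives $A^{-1}\preceq C_1+C_2$, with one matrix for each of the two terms.

The matrix $C_1$ has rank at most $k$. By Lemma 8, $A\succeq\frac g{64km^2w^2}\sum_jT_jT_j^\top$, so the operator norm of $C_1$ is at most $32k\kappa/g$. Also
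$$\operatorname{tr}C_2=O^*(w^3+K^2)=O^*(\tau^6).$$
Since $\kappa\ge\tau^7$, this is at most $k\kappa/g$ for a suitable polynomial $\tau$. The triangle inequality for Schatten norms gives the claim. ∎

**Theorem 10.** *Fix $r\in[1,\infty]$. In the node model on identifiable DAGs, $\min_p\Phi_r(p)$ cannot be approximated in polynomial time within:*

1. *$(\log N)^c$, for any $c>0$, unless P = NP;*
2. *$N^{c/\log\log N}$, for some $c>0$, unless ETH fails;*
3. *$N^c$, for some $c>0$, if the Projection Games Conjecture holds and P ≠ NP.*

*Proof.* Start from a Label Cover instance whose value is either $1$ or at most $1/\gamma$. Lemmas 6, 7 and 9 give a network of size polynomial in the instance and $\gamma$. Put $B=k^{1+1/r}\kappa/g$. The optimum of $\|M^{-1}\|_r$ is at most $33B$ in the first case, and at least $\gamma B/9$ in the second. An approximation factor below $\gamma/297$ therefore separates the cases.

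Part (1) follows from (LC1).

For (2), use (LC2) with $J=\lceil\sqrt n\rceil$. Then $\gamma=2^{\Omega(J)}$, and $N\le N_0=2^{CJ\log n}$ for a constant $C$. Since $\log\log N_0\ge\frac12\log n$, we have $N_0^{c/\log\log N_0}\le2^{2cCJ}$. For small $c$ and large $n$, this is less than $\gamma/297$. The approximation would then decide 3SAT in time $2^{o(n)}$.

For (3), the conjecture [14] implies that Label Cover on instances of size $n$, with polynomially many labels, is NP-hard with $\gamma=n^{\Omega(1)}$. ∎

The same network answers the question of [10] about product distributions, with no complexity assumption.

**Corollary 11.** *Let $L$ be the number of edges on a longest path. For every $r$, the best product design is within a factor $L$ of optimal. For infinitely many $L$, there is an identifiable DAG of size polynomial in $L$ on which every product design, with or without length bias, loses a factor of at least $(L-2)/99$ for all $r\in[1,\infty]$.*

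*Proof.* The upper bound is Proposition 4.

For the lower bound, let $H$ be a path of $g$ arcs of one color, each arc being a slot. It is $g$-coherent, and its network has $L=3g+2$. By Lemma 9, the optimum of $\|M^{-1}\|_r$ is at most $33\kappa/g$.

Given a product design, start from the vector $\theta_1$ of Lemma 7. Give each hub minus the mean sign of the next rung, conditional on a rung being taken, or $0$ if none can be taken. Call the result $\theta$. Then $\|\theta\|^2\ge\kappa$, and $\theta^\top x=0$ on paths without hubs.

For the other paths, condition on the first hub, the last hub, and the part of the path after the last hub. This fixes $|x|$ and leaves the rung signs independent. Thus $\theta^\top x$ is a sum of fewer than $|x|$ independent centered terms of variance at most $1$, plus a constant in $[-1,1]$. Its conditional second moment is at most $|x|$. Hence $\theta^\top M\theta\le1$ and $\|M^{-1}\|_r\ge\kappa$. The ratio is at least $g/33$. ∎

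### 5.1. The determinant criterion

For $r=0$, the loss of product designs does not grow with the graph. The proof needs a lemma on weighted spanning trees.

**Lemma 12.** *Let $\Gamma$ be a connected multigraph on $n$ vertices with positive edge weights $f$. Let $\mathcal T(\Gamma)$ be the sum, over its spanning trees, of the products of their edge weights. There are vertex sets $U_1,\dots,U_{n-1}$ whose indicators, together with the all-ones vector, form a basis of $\mathbb Z^n$, and*
$$\prod_i|U_i|\,f(\partial U_i)\le500^n\,\mathcal T(\Gamma).$$
*Here $f(\partial U)$ is the total weight of the edges leaving $U$.*

*Proof.* We contract $\Gamma$ in stages. Suppose that the current loopless graph $\Gamma'$ has $n'\ge2$ vertices, each representing a set of original vertices. Let $\mathcal A$ be the larger side of a maximum weight cut. Every $U\in\mathcal A$ sends at least half of its weight across the cut.

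Consider the forests $S$ obtained by choosing one crossing edge at each $U\in\mathcal A$. Their weights $\prod_{e\in S}f_e$ add up to at least $2^{-n'}\prod_{U\in\mathcal A}f(\partial U)$. A spanning tree contains at most $2^{n'}$ such forests, so
$$\sum_S\Big(\prod_{e\in S}f_e\Big)\mathcal T(\Gamma'/S)\le2^{n'}\mathcal T(\Gamma').$$
Some $S$ therefore satisfies
$$\mathcal T(\Gamma'/S)\prod_{U\in\mathcal A}f(\partial U)\le4^{n'}\mathcal T(\Gamma').$$
Record the sets in $\mathcal A$, contract $S$, and repeat.

Each stage adds indicators of recorded sets to indicators of surviving sets. This is a unimodular change of basis. The number of vertices at least halves in each stage, so the factors $4^{n'}$ multiply to at most $16^n$.

Within a stage, $\sum_U\ln|U|\le\sum_U\sqrt{|U|}\le\sqrt{nn'}$. Over all stages this adds up to at most $3.42\,n$. Finally, $16e^{3.42}<500$. ∎

**Theorem 13.** *In the node model, let $p$ be any design and let $f$ be its flow.*

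1. *If all paths have the same length, as in a grid, then $\Phi_0(p_f)\le\Phi_0(p)$.*
2. *If $G$ is identifiable, then $\Phi_0(p_f)\le C\,\Phi_0(p)$ for an absolute constant $C$.*

*In both cases, a product design within a factor $1+\varepsilon$ of the best one can be found in time polynomial in the size of $G$ and $\log(1/\varepsilon)$.*

*Proof.* By continuity, assume that $p$ has full support. For $y\in\mathbb R^N$, put $y_t=0$ and $\bar y_s=0$. For an inner node $u$, put $\bar y_u=\sum_{e=(u,v)}\alpha_ey_v$. The substitution $\theta_v=y_v-\bar y_v$ is unit triangular. As in (3.1),
$$\theta^\top x=\sum_{(u,v)\in x}(y_v-\bar y_u),\qquad\theta^\top M(p_f)\theta=\sum_{e=(u,v)}f_e(y_v-\bar y_u)^2. \tag{5.1}$$

For (1), group the coordinates of $y$ by their distance from $s$. In these coordinates the quadratic form of $M(p_f)$ is block diagonal. Every path enters each level exactly once, so the form of $M(p)$ has the same diagonal blocks. The two forms have the same kernel, which is the direct sum of the kernels of the blocks. Fischer's determinant inequality on the quotient gives $\det M(p)\le\det M(p_f)$.

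For (2), form a graph $\Gamma$ on $n=2N+1$ vertices. It has vertices $v^{\rm in},v^{\rm out}$ for each inner node $v$, and one vertex $o=s^{\rm out}=t^{\rm in}$. Each edge $e=(u,v)$ of $G$ joins $u^{\rm out}$ to $v^{\rm in}$ with weight $f_e$. For a function $\varphi$ on the vertices, put $\nabla_e\varphi=\varphi(v^{\rm in})-\varphi(u^{\rm out})$, and define
$$\Lambda(\varphi)=\sum_ef_e(\nabla_e\varphi)^2,\qquad Z(\varphi)=\sum_xq(x)\Big(\sum_{e\in x}\nabla_e\varphi\Big)^2 .$$

The graph $\Gamma$ is connected. Indeed, if $\nabla\varphi=0$, then the vector $(\varphi(v^{\rm in})-\varphi(v^{\rm out}))_v$ is orthogonal to every path. It vanishes by identifiability, so $\varphi$ is constant.

A path has at most $|U|+1$ edges that touch a vertex set $U$ of $\Gamma$. By Cauchy–Schwarz,
$$(\Lambda+Z)(\mathbf 1_U)\le(|U|+2)f(\partial U)\le3|U|f(\partial U).$$
Work modulo constants, in the basis of Lemma 12. The matrix-tree theorem gives $\det\Lambda=\mathcal T(\Gamma)$. Hadamard's inequality then gives $\det(\Lambda+Z)\le1500^n\det\Lambda$.

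In coordinates where $\Lambda=I$, interlacing shows that every compression of $Z$ has determinant at most $\det(I+Z)\le1500^n$. Apply this to the subspace given by $\varphi(o)=0$, $\varphi(v^{\rm in})=y_v$ and $\varphi(v^{\rm out})=\bar y_v$. By (5.1), $Z$ and $\Lambda$ restrict to the forms of $M(p)$ and $M(p_f)$. Hence $\det M(p)\le1500^{3N}\det M(p_f)$, and we may take $C=1500^3$.

It remains to optimize $\log\det M(p_f)$ over $\mathcal P$. We claim that this function is concave. In case (1), it is the maximum of the concave function $\log\det M(p)$ over the designs with flow $f$. In case (2), the contribution of an inner node $u$ to the form in (5.1) is $\min_z\sum_{e=(u,v)}f_e(y_v-z)^2$. This is concave in $f$ for each $y$, and the substitution has determinant $1$.

Fix a positive rational $f^0\in\mathcal P$ of polynomial bit size. By the same two arguments, restricting to $(1-\varepsilon)\mathcal P+\varepsilon f^0$ increases the optimum of $\Phi_0$ by a factor of at most $1/(1-\varepsilon)$. On this set the objective can be evaluated from (5.1), and it has a Lipschitz constant of polynomial bit size. The ellipsoid method [9] applies. ∎

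## 6. Graph paths with randomness on the edges

Let $\mathcal F$ be the space of signed edge vectors that are conserved at inner nodes. For $y\in\mathcal F$, let $y_v$ be the signed flow through $v$. For a positive flow $f$, define
$$\Psi(f)=\sum_e\log f_e-\sum_v\log f_v .$$

**Theorem 14.** *In the edge model on any DAG, $\Psi$ is concave and attains its maximum over the positive flows of $\mathcal P$ at some $f^*$. The product design $p_{f^*}$ is D-optimal among all designs, and*
$$x^\top M(p_{f^*})^{-1}x=d\,|x|\qquad\text{for every path }x. \tag{6.1}$$
*A product design within a factor $1+\varepsilon$ of $\min_p\Phi_0(p)$ can be computed in time polynomial in $N$ and $\log(1/\varepsilon)$.*

*Proof.* For any positive flow $f$, put $M_f=\sum_xq_f(x)xx^\top$, and define on $\mathcal F$ the bilinear form
$$B_f(y,y')=\sum_e\frac{y_ey'_e}{f_e}-\sum_v\frac{y_vy'_v}{f_v}.$$
The derivative of $q_f(x)$ in a direction $y\in\mathcal F$ is $\partial_yq_f(x)=q_f(x)B_f(y,x)$. Differentiating the identity $\sum_xq_f(x)x=f$ gives
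$$\sum_xq_f(x)B_f(y,x)\,x=y .$$
Thus $\operatorname{span}X=\mathcal F$, and $B_f$ is the form of $M_f^{-1}$. The dimension $d$ is the number of edges minus the number of inner nodes, so $\partial_f\Psi(f)=d$.

A path has $x_e^2=x_e$ and $x_v^2=x_v$. Therefore the quadratic form of $M_f^{-1}$ is linear on paths:
$$x^\top M_f^{-1}x=\sum_{e\in x}\frac1{f_e}-\sum_{v\in x}\frac1{f_v}=\partial_x\Psi(f). \tag{6.2}$$
Since $\sum_x\partial_yq_f(x)\,x=y$, it follows that
$$\partial_y\log\det M_f=\sum_x\partial_yq_f(x)\,\partial_x\Psi(f)=\partial_y\Psi(f).$$
Hence $\log\det M_f-\Psi(f)$ is constant.

The second derivative of $\Psi$ in direction $y$ is $\sum_v(y_v/f_v)^2-\sum_e(y_e/f_e)^2$. It is nonpositive, because $y_v/f_v$ is a convex combination of the ratios $y_e/f_e$ on the edges leaving $v$.

Next, write
$$\Psi(f)=\sum_e\log\alpha_e+\sum_v(\deg^+v-1)\log f_v+(\deg^+s)\log f_s,$$
where $\deg^+$ is the out-degree. Every term is bounded above on $\mathcal P$. On a superlevel set of $\Psi$, the numbers $f_s$ and $\alpha_e$ are therefore bounded away from zero, and so are all $f_e$. Hence a positive maximizer $f^*$ exists.

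At $f^*$ there is a multiplier $\lambda$ with $\partial_y\Psi(f^*)=\lambda\sum_e\sigma_ey_e$ for all $y\in\mathcal F$. Taking $y=f^*$ gives $\lambda=d$. Taking $y=x$ and using (6.2) gives (6.1). Consequently, every design $p$ satisfies
$$\operatorname{tr}\big(M_{f^*}^{-1}M(p)\big)=d. \tag{6.3}$$
By the arithmetic–geometric mean inequality, $\det M(p)\le\det M_{f^*}$.

Finally, let $x$ be a path through an edge $e$. By Cauchy–Schwarz,
$$1=x_e^2\le(M_{f^*})_{ee}\;x^\top M_{f^*}^{-1}x=f_e^*\,d\,|x|.$$
We may thus maximize $\Psi$ over $\{f\in\mathcal P:f_e\ge1/(2dN)\text{ for all }e\}$. There its gradient is polynomially bounded, and the ellipsoid method [9] applies. ∎

The proof also covers unequal variances. One may take any rational $\sigma_e\ge0$ that give every path a positive sum, and read $|x|$ as that sum. In the last step, $N$ is replaced by the largest such sum.

No other Kiefer criterion has even a constant-factor approximation.

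**Theorem 15.** *Fix $r\in(0,\infty]$. In the edge model, it is NP-hard to approximate $\min_p\Phi_r(p)$ within any constant. Under ETH, there is $c=c(r)>0$ such that no polynomial-time algorithm achieves the factor $N^{c/\log\log N}$.*

*Proof.* Let $H$ be thin and $g$-coherent, and put $\Theta=k\kappa/g$. We show that, for suitable $w$ and $R$ polynomial in the size of $H$, some design in the edge network satisfies
$$\|M^{-1}\|_r\le62\,(2k)^{1/r}\,\Theta. \tag{6.4}$$

Let $p$ be the equal mixture of $p_1$ and the uniform distributions on rung paths and on auxiliary paths. All paths have $|x|\le5R\ell$, so $M(p)\succeq A:=F(p)/(5R\ell)$.

For $y\in\mathcal F$, consider
$$y-\sum_{e\text{ rung or link}}y_ex_e. \tag{6.5}$$
It vanishes on rungs and links. By conservation, it also vanishes on every wire that meets a block node or a junction. It is therefore a combination of the paths $s\to h\to t$. In particular, $A$ is invertible on $\mathcal F$.

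Let $\Pi_1$ be the projection onto the span of the circulations $\chi_j$ from Lemma 7, and let $\Pi_2=I-\Pi_1$ on $\mathcal F$. Then $A^{-1}=C_1+C_2$, where $C_i=A^{-1/2}\Pi_iA^{-1/2}$.

*The matrix $C_1$.* We have $\chi_j=\sum_e\chi_j(e)x_e$, since the wires cancel in pairs. Hence $\chi_j=T_j+U_j$, where $U_j$ is a signed sum of $2m$ link paths. Since $\|\chi_j\|^2\ge2mw$,
$$\Pi_1\preceq\frac1{mw}\sum_j\big(T_jT_j^\top+U_jU_j^\top\big).$$
Lemma 8 gives $A\succeq\frac g{60Rkm^2w^2}\sum_jT_jT_j^\top$, and (4.1) gives $U_j^\top A^{-1}U_j=O^*(R)$. So $C_1$ has rank $k$ and operator norm at most $60\Theta+O^*(R)$. Since $\Theta=kRmw/g$, we can fix a polynomial $w$, independent of $R$, that makes this norm at most $61\Theta$.

*The matrix $C_2$.* Let $y\in\mathcal F$ be a unit vector orthogonal to every $\chi_j$. It is constant along each wire, so its entries on wires are at most $R^{-1/2}$ in absolute value.

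Every node on the cycle of color $j$ meets exactly one wire. Consecutive values of $\chi_j(e)y_e$ around this cycle therefore differ by at most $R^{-1/2}$. These values add up to zero, so $|y_e|=O^*(wR^{-1/2})$ on rungs and links.

By (6.5), $y$ is a combination of rung paths with coefficients $O^*(wR^{-1/2})$ and auxiliary paths with coefficients $O^*(w^2R^{-1/2})$. Now (4.1) gives $y^\top A^{-1}y=O^*(w^4)$. Thus $\|C_2\|_\infty=O^*(w^4)$.

Neither this bound nor $d=O^*(w)$ depends on $R$. For fixed $r$, we can therefore choose a polynomial $R$ with $d^{1/r}\|C_2\|_\infty\le\Theta$. By Weyl's inequalities, the largest $k$ eigenvalues of $A^{-1}$ are at most $62\Theta$, and the others are at most $\|C_2\|_\infty$. This proves (6.4).

Now apply the thin version of Lemma 6 to (LC2). For a satisfiable formula, (6.4) holds. For an unsatisfiable one, Lemma 7 gives $\|M^{-1}\|_r\ge k^{1/r}\Theta\gamma/9$ for every design. The gap is $\gamma/(558\cdot2^{1/r})$, where $\gamma=2^{\Omega(J)}$, and the network has size $n^{O_r(J)}$.

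A large constant $J$ gives the first claim. Taking $J=\lceil\sqrt n\rceil$ gives the second, as in Theorem 10. ∎

## 7. Online bandits

Exploration in linear bandits is governed by $F(p)=\sum_xp(x)xx^\top$. The bound of Cesa-Bianchi and Lugosi [4] depends on the smallest eigenvalue of $F(p)$ on $\operatorname{span}X$, and [10] proposes to optimize this eigenvalue over product distributions. Kiefer–Wolfowitz exploration instead minimizes $\max_xx^\top F(p)^{-1}x$, whose optimal value is $d$ [12]. On paths, the first objective is hard and the second is easy.

**Corollary 16.** *Theorems 10 and 15 remain true with $F$ in place of $M$. In particular, the best smallest eigenvalue of $F$ is NP-hard to approximate within any constant.*

*In the edge model, every DAG has an ordinary product distribution $p$ with $x^\top F(p)^{-1}x=d$ for all paths $x$. One with $\max_xx^\top F(p)^{-1}x\le(1+\varepsilon)d$ can be computed in time polynomial in $N$ and $\log(1/\varepsilon)$.*

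*Proof.* The upper bounds in Lemma 9 and Theorem 15 were proved for a known multiple $A$ of $F$. Since $A\preceq M$ for every design, the lower bound of Lemma 7 also holds for $A$.

For the second part, apply Theorem 14 with $\sigma_e=1$ on the edges leaving $s$ and $\sigma_e=0$ elsewhere. Then $M=F$, and there is no length bias. Suppose that $\Psi(f)\ge\Psi(f^*)-\delta$. By (6.3), the eigenvalues $\eta_i$ of $M_{f^*}^{-1}M_f$ satisfy $\sum_i(\eta_i-1-\ln\eta_i)\le\delta$. Hence $\eta_i=1+O(\sqrt\delta)$, and $\delta$ of order $\varepsilon^2$ suffices. ∎

## 8. Conclusions

The tractability of sampling along graph paths depends on the error criterion. In the edge model, the determinant reduces to an explicit concave function of the flow, and a product design is exactly optimal. All other Kiefer criteria are inapproximable within any constant unless P = NP. The mean squared error in the identifiable node model of [10] is inapproximable as well, so no efficient replacement for the product heuristic can be nearly optimal on all graphs.

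Some questions remain. Polynomial-factor hardness is proved here only in the node model and only under the Projection Games Conjecture. The range $0<r<1$ on identifiable node graphs is not classified. The constant in Theorem 13 is large, and we have not tried to determine its best value.
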